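# Maintaining Approximate Multipath Proportional Fairness in Worst-Case Update Time Polylogarithmic in the Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a source enters or leaves a network, its effect on prices and rates can reach every other source. Iterative traffic management algorithms respond by working on the whole network again. We show that, for logarithmic utilities and approximate optimality, this is unnecessary. Suppose that at most $n$ sources are active, each with at most $k$ paths of at most $h$ links, and that these bounds are known. We give a deterministic algorithm that, after every arrival or departure, restores the optimality conditions of every source and every link up to a factor $1\pm\varepsilon$. Each event takes $O(k^2(k+h)\Lambda^6/\varepsilon^3)$ real-number operations in the worst case, where $\Lambda$ is logarithmic in $n$, $k$, $h$, $1/\varepsilon$ and the largest link barrier weight. The bound is otherwise independent of the topology and the capacities, and no link is ever overloaded. The algorithm handles events one at a time and uses one central priority queue. Its analysis rests on the logarithm barrier that the LBMP protocol places on path rates. We also show that the probing traffic this barrier creates cannot be dispensed with. If only nearly cheapest paths may carry traffic, update time $n^{1-\gamma}\mathrm{poly}(h)$ for any $\gamma>0$ would refute the Strong Exponential Time Hypothesis. Unconditionally, giving every source $3/4$ of its exactly optimal rate can require $\Omega(n)$ rate changes per event.

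**Index Terms**—Traffic management, network utility maximization, multipath routing, logarithm barrier, dynamic algorithms.

## 1 Introduction

Traffic management is commonly designed as an iterative solution of a utility maximization problem [2], [3]. The usual theorem says that, for a fixed set of sources, the iteration converges. In a large network, however, that set changes constantly. One arrival raises a few prices, the affected sources shift their traffic, and the disturbance moves on to other links. Even a method that converges in few rounds spends time on every source in each round. Whether optimization-based management scales therefore depends on a different question: how much work does one change require?

Xu, Liu, Liu and Zhang [1] built their protocol LBMP on two logarithm barriers. One keeps link loads below capacity. The other, which they adapted from [4], keeps every path rate positive. They used it to make the optimum unique and to avoid a separate protocol for probing expensive paths. We show that this second barrier also makes it possible to absorb each change with very little work.

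We maintain an *$\varepsilon$-equilibrium*. Every source receives at least the rate that a unit budget buys on its cheapest path, and pays at most $1+\varepsilon$. A link charges more than its barrier price only if it is at least $(1-\varepsilon)$-full. For logarithmic utilities, with $n,k,h,\Lambda$ as in the abstract, we prove the following.

1. An $\varepsilon$-equilibrium can be maintained deterministically on every network, with $O(k^2\Lambda^4/\varepsilon^3)$ rate changes and $O(k^2(k+h)\Lambda^6/\varepsilon^3)$ operations for each single event (Theorem 8).
2. If probing traffic on expensive paths is forbidden, the update time must be polynomial in $n$, under standard complexity hypotheses (Theorem 9).
3. Keeping every source near its exactly optimal rate can require $\Omega(n)$ changes per event (Theorem 10). Even for an $\varepsilon$-equilibrium, a deterministic algorithm needs $\Omega(\log n)$ changes in the worst case when paths may be long (Theorem 11).

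The algorithm is greedy. It repeatedly adjusts the path with the largest error, and does so a fixed number of times after each event even if all errors are already small. The difficulty is the worst-case bound, since small errors might accumulate on many paths and then be released together. The barrier rules this out. A state with small errors is the *exact* optimum of the same problem with slightly different barrier parameters. Consequently, all the work done while the largest error stays above a given level is paid for by events during that same period. We deduce that the length of such a period halves each time the level rises by a small step.

Section 2 gives the model and earlier work. Section 3 develops the barrier formulation, and Section 4 presents the algorithm, its analysis and its implementation. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background and Related Work

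### 2.1 Network Model

Link $l$ has capacity $c_l>0$ and an operator-chosen weight $w_l\ge0$. Each source $s$ has between $1$ and $k$ paths, written $j\in s$. A unit of rate on path $j$ consumes $H_{lj}\ge0$ units of link $l$. We write $l\in j$ if $H_{lj}>0$, and each path has between $1$ and $h$ links. In routing, $H_{lj}\in\{0,1\}$, but the algorithm does not need this.

Given path rates $z_j$ and link prices $p_l$, put
$$x_s=\sum_{j\in s}z_j,\qquad y_l=\sum_jH_{lj}z_j,\qquad q_j=\sum_lH_{lj}p_l .$$
For the currently active sources, the problem is
$$\underset{\mathbf z\ge\mathbf 0,\ \mathbf y\le\mathbf c}{\text{maximize}}\quad F(\mathbf z)=\sum_s\ln x_s+\sum_{l:w_l>0}w_l\ln(c_l-y_l).\tag{1}$$
This is problem (4) of [1] with logarithmic utilities. For $\mathbf w=\mathbf 0$ it is multipath proportional fairness.

**Definition.** Nonnegative rates and prices form an *$\varepsilon$-equilibrium* if:

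- **E1:** $y_l\le c_l$ and $p_l(c_l-y_l)\ge w_l$ for every link, with equality in the latter whenever $y_l<(1-\varepsilon)c_l$.
- **E2:** $x_sq_j\ge1$ for every source $s$ and every $j\in s$.
- **E3:** $\sum_{j\in s}z_jq_j\le1+\varepsilon$ for every source $s$.

For $\varepsilon=0$ these are the Karush–Kuhn–Tucker conditions of (1). Throughout, $0<\varepsilon\le1/4$.

The network starts empty. An *event* is the arrival of a new source with its paths, or the departure of an active source. Events may be chosen adversarially, and each is processed before the next. The algorithm must report every rate that it changes.

At most $n$ sources are active at once. The algorithm knows $n,k,h$ and a number $W\ge\max\{1,\max_lw_l\}$. We put
$$\Lambda=\ln(nkhW/\varepsilon).$$
Arithmetic operations, comparisons, logarithms and exponentials of real numbers have unit cost.

### 2.2 Changing Populations: An Overview

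The convergence results of [1]–[4] concern fixed populations. Marašević, Stein and Zussman [5] solve fair packing problems in polylogarithmically many rounds, but each round involves all sources. Cheung, Hoefer and Nakhe [6] bound how closely market-wide iterations follow a moving equilibrium. The Flowtune allocator [7] iterates over all flows and suppresses notifications of small rate changes. Im et al. [8] bound the number of allocation changes per job, mainly for a single resource.

Among dynamic algorithms, periodic recomputation [9] maintains an aggregate objective that each event changes only slightly. It gives no guarantee to an individual source. Bhattacharya, Kiss and Saranurak [10] maintain packing and covering linear programs when all updates go in one direction.

The closest worst-case results maintain locally balanced orientations of a graph [11]–[13]. In our terms, their basic setting has sources with two paths of one link each. A repair there follows a single chain of links with monotone loads. Once a path has several links, disturbances branch and that argument no longer applies. We know of no earlier algorithm with worst-case update time sublinear in $n$ for an approximate equilibrium of (1) on general networks.

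Several of our ingredients are borrowed:

- Exponential prices with small multiplicative rate steps appear in [14], [5].
- Potential functions are a standard way to bound amortized changes in local search; see [15].
- Serving the largest error first, at a logarithmic loss, goes back to the cup game of Dietz and Sleator [16]. Berglin and Brodal [17] used it for orientations.
- Refreshing stale values in round-robin order is used in [11]–[13].

In a cup game, emptying one cup does not fill others. Here a correction creates new errors, and Lemma 5 and Theorem 6 are what control this feedback.

## 3 Logarithm-Barrier-Based Equilibria

### 3.1 Primal Guarantee

An $\varepsilon$-equilibrium is nearly optimal for every group of sources, however small.

**Lemma 1.** *Let $(\mathbf z,\mathbf p)$ be an $\varepsilon$-equilibrium and $G$ a set of sources. Suppose that $\mathbf z'\ge\mathbf 0$ agrees with $\mathbf z$ outside $G$, and that $y'_l\le\max\{y_l,(1-\varepsilon)c_l\}$ for all $l$. Then $F(\mathbf z')\le F(\mathbf z)+\varepsilon|G|$.*

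**Proof.** Let $\pi_l=w_l/(c_l-y_l)$, with $\pi_l=0$ if $w_l=0$. By E2 and E3,
$$x'_s/x_s-1\le\sum_{j\in s}(z'_j-z_j)q_j+\varepsilon .$$
Concavity then gives
$$F(\mathbf z')-F(\mathbf z)\le\varepsilon|G|+\sum_l(p_l-\pi_l)(y'_l-y_l).$$
By E1, $p_l\ge\pi_l$. Strict inequality implies $y_l\ge(1-\varepsilon)c_l$, and hence $y'_l\le y_l$. So the last sum is nonpositive. □

For $\mathbf w=\mathbf 0$, take $\mathbf z'$ to be $1-\varepsilon$ times an optimum. The lemma shows that the average utility is within $3\varepsilon$ of optimal. If also $k=1$, the rates are exactly weighted proportionally fair, for weights in $[1,1+\varepsilon]$ and capacities $\max\{y_l,(1-\varepsilon)c_l\}$.

We do not claim that each rate is close to its value at the exact optimum. Theorem 10 shows that no algorithm making few changes can ensure this.

### 3.2 Potential Function

Fix the parameters
$$\mu=\frac{\varepsilon}{2k},\qquad J=\lceil\log_2(nk)\rceil+2,\qquad \delta=\frac{\mu}{10J},\qquad D=\frac{32nk}{\varepsilon},$$
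$$B=\frac2\varepsilon\ln\frac{Dh}{\delta},\qquad \beta=\frac{\delta}{2B},\qquad \bar P=\frac{8W}{\varepsilon}+\frac{D^2h}{\delta},\qquad \xi=\frac{\beta}{kh\bar P},$$
$$\lambda=\ln(1/\xi),\qquad \Gamma=3\lambda+1,\qquad M=\left\lceil\frac{\Gamma+1}{\beta\delta}\right\rceil .$$
Here $\mu$ is the path barrier parameter, $\beta$ is the stepsize, and $M$ is the number of compulsory adjustments per event. We have $\mu\le1/8$, $\delta\le\mu/20$, $B\ge8/\varepsilon$, and
$$e^\beta-1\le2\beta\le\varepsilon/8,\qquad k\xi\le\beta,\qquad \xi\le1/D .\tag{2}$$
Also $J,\lambda=O(\Lambda)$ and $B=O(\Lambda/\varepsilon)$, so $M=O(k^2\Lambda^4/\varepsilon^3)$.

Let $\sigma_{lj}=H_{lj}z_j/c_l$ be the *share* of link $l$ held by path $j$. The utilization of $l$ is $u_l=\sum_j\sigma_{lj}=y_l/c_l$. We price the whole link at
$$P_l(u)=\frac{w_l}{1-u}+\frac\delta h\,e^{B(u-1+\varepsilon)},\qquad 0\le u<1 .$$
The first term is the LBMP price multiplied by $c_l$. The second keeps the load out of the region where the first is too steep. Directly from the definitions,
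$$0\le P_l'\le BP_l\ \text{ and }\ P_l\le\bar P\ \text{ on }[0,1-\varepsilon/8],\qquad P_l\ge D\ \text{ on }[1-\varepsilon/2,1).\tag{3}$$

Let $b_j=\min_{l\in j}c_l/H_{lj}$. Then $\max_l\sigma_{lj}=z_j/b_j$. A *state* is a set of active sources with positive path rates and all $u_l<1$. Its potential is
$$\Phi=\sum_sV_s-\sum_l\int_0^{u_l}P_l(u)\,du,\qquad V_s=\ln\frac{x_s}{\sum_{j\in s}b_j}+\mu\sum_{j\in s}\ln\frac{z_j}{b_j}.$$
The *payment* and the *residual* of a path $j\in s$ are
$$a_j=\sum_l\sigma_{lj}P_l(u_l),\qquad r_j=z_j\frac{\partial\Phi}{\partial z_j}=\frac{z_j}{x_s}+\mu-a_j .\tag{4}$$
Put $\rho=\max_j|r_j|$, with $\rho=0$ for the empty network.

### 3.3 Residuals versus Barrier Parameters

**Lemma 2.** *Let $\mathbf z$ be a state with largest residual $\rho$.*

1) *If $\rho\le\mu-\delta$, then $\mathbf z$ is an $\varepsilon$-equilibrium with prices*
$$p_l=\begin{cases}w_l/(c_l-y_l),&u_l<1-\varepsilon,\\ P_l(u_l)/c_l,&\text{otherwise.}\end{cases}\tag{5}$$

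2) *If $\rho\le\mu$, then every state $\mathbf z'$ with the same sources satisfies*
$$\Phi(\mathbf z')-\Phi(\mathbf z)\le\rho\sum_j\left|\ln(z'_j/z_j)\right| .\tag{6}$$

**Proof.** 1) E1 is immediate. The exponential terms omitted in (5) are each at most $\delta/h$, so $a_j-\delta\le z_jq_j\le a_j$. By (4),
$$z_j/x_s\le z_jq_j\le z_j/x_s+2\mu .$$
The left inequality is E2. Summing the right one over $j\in s$ gives E3.

2) Fix the residuals $r_j$ of $\mathbf z$, and consider $\Phi(\mathbf z')-\sum_jr_j\ln z'_j$ as a function of $\mathbf z'$. Up to a constant, this is the potential with barrier parameter $\mu-r_j\ge0$ on path $j$. It is therefore concave on the convex set of states with these sources. Its gradient vanishes at $\mathbf z$, so $\mathbf z$ maximizes it. Thus $\Phi(\mathbf z')-\Phi(\mathbf z)\le\sum_jr_j\ln(z'_j/z_j)$, which gives (6). □

The barrier is essential in this proof of (6). For a source with several paths, $\ln x_s$ is convex, not concave, in the variables $\ln z_j$.

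## 4 Dynamic Algorithm and Its Implementation

### 4.1 Dynamic Algorithm

The algorithm keeps estimates $\hat r_j$ satisfying
$$|\hat r_j-r_j|\le\delta\quad\text{for all }j.\tag{7}$$
Section 4.3 explains how. A *move* selects a path $j$ with the largest $|\hat r_j|$. It multiplies $z_j$ by $e^\beta$ if $\hat r_j\ge0$, and by $e^{-\beta}$ otherwise.

Each event is processed as follows.

1. For an arrival, set $z_j=\xi b_j$ on the new paths. For a departure, delete the source's paths. If the network is now empty, stop.
2. Make $M$ moves.
3. While $\max_j|\hat r_j|>\mu-2\delta$, make another move.

When the algorithm stops, $\rho\le\mu-\delta$, so the state is an $\varepsilon$-equilibrium.

A *step* is either a move or the insertion or deletion in line 1. We number the states $0,1,2,\dots$ by steps, across all events.

**Lemma 3.** *If (7) holds in all earlier states, then the current state satisfies*
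$$u_l\le1-\varepsilon/4,\qquad a_j\le3,\qquad \xi\le z_j/b_j\le1\qquad\text{for all }l,j.\tag{8}$$

**Proof.** We use induction on the steps.

*Loads.* Suppose that $u_l>1-\varepsilon/2$ now. Let $t$ be the first state of the current run of states with this property. By (2), the step into $t$ raised $u_l$ by at most $\varepsilon/8$.

After $t$, a share of $l$ can grow only through an arrival or an upward move. An arrival creates shares of at most $\xi\le1/D$. Before an upward move on $j$ we have $r_j\ge-\delta$, and so $a_j\le2$. Since $P_l\ge D$, the share $\sigma_{lj}$ is at most $2/D$ before the move and at most $4/D$ after it. Each of the at most $nk$ current shares thus exceeds its value at $t$ by at most $4/D$. Hence
$$u_l\le1-\varepsilon/2+\varepsilon/8+4nk/D=1-\varepsilon/4 .$$
This also gives $z_j\le b_j$.

*Payments.* Departures and downward moves raise no payment. Before an upward move on $j$, the largest absolute estimate is $\hat r_j\le1+\mu+\delta$. Every path $i$ then has $r_i\ge-1-\mu-2\delta$, so $a_i\le2+2\mu+2\delta\le2.3$. The move multiplies shares by at most $e^\beta$. By (3), it multiplies prices by at most $e^{2B\beta}=e^\delta$. Payments therefore stay below $3$.

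An arrival occurs in a state with $\rho\le\mu$, where $a_i\le1+2\mu$. It multiplies prices by at most $e^{Bk\xi}\le e^\delta$. Each new path pays at most $h\xi\bar P\le1$.

*Small rates.* Before a downward move on $j$ we have $r_j<\delta$, so $a_j>\mu-\delta\ge2\beta$. Since $a_j\le h\bar Pz_j/b_j$, this gives $z_j/b_j\ge2\xi$. After the move, $z_j/b_j\ge\xi$. □

Lemma 7 below derives (7) in a state from (8) in that state and its predecessors. By a joint induction, both hold at all times.

### 4.2 Convergence Analysis

We first record three facts about the potential. By (8), $-2\lambda\le V_s\le0$. The link terms total at most $\sum_lu_lP_l(u_l)=\sum_ja_j\le3nk$. Hence
$$-4nk(\Gamma+1)\le\Phi\le0.\tag{9}$$
Second, deleting a source does not decrease $\Phi$. Third, inserting a source at rates $\xi b_j$ decreases $\Phi$ by at most
$$2\lambda+kh\xi\bar P\le2\lambda+1,\tag{10}$$
provided that the resulting utilizations are at most $1-\varepsilon/8$.

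The *gain* of a move is the change in $\Phi$ that it causes.

**Lemma 4.** *A move from a state with largest residual $\rho$ has gain at least $\beta(\rho-3\delta)$.*

**Proof.** Let $g(\tau)$ be the potential when $z_j$ is multiplied by $e^{\pm\tau}$, with the sign chosen by the move. By (7),
$$g'(0)=\pm r_j\ge|\hat r_j|-\delta\ge\rho-2\delta .$$
The payment $a_j$ is monotone along the move, so it stays at most $3$. Using (3) and $\sigma_{lj}\le1$,
$$g''=\frac{z_j}{x_s}\Big(1-\frac{z_j}{x_s}\Big)-a_j-\sum_l\sigma_{lj}^2P'_l(u_l)\ge-3-3B\ge-4B .$$
Thus $g(\beta)-g(0)\ge\beta(\rho-2\delta)-2B\beta^2=\beta(\rho-3\delta)$. □

The next lemma bounds the gain available after any state with small residuals. The bound contains no term proportional to the number of sources.

**Lemma 5.** *Suppose that $\rho(t)\le\theta\le\mu$. If the steps from state $t$ to a later state $T$ consist of $m$ moves and $E$ events, then the total gain of these moves is at most $\theta\beta m+\Gamma E$.*

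**Proof.** Let $E_+$ be the number of arrivals among the events. By (10), the total gain is at most
$$\Phi(T)-\Phi(t)+(2\lambda+1)E_+ .$$

Let $d$ be the number of sources active at $t$ but not at $T$, so that $d+E_+\le E$. Form a state $\tilde{\mathbf z}$ from state $T$ by deleting the sources that were not active at $t$, and then reinserting the $d$ missing sources at rates $\xi b_j$. Throughout this construction, utilizations are at most $1-\varepsilon/4+nk\xi\le1-\varepsilon/8$. Hence
$$\Phi(T)\le\Phi(\tilde{\mathbf z})+(2\lambda+1)d .$$

The state $\tilde{\mathbf z}$ has the same sources as state $t$, so (6) applies. The paths of sources that stayed contribute at most $\beta m$ to the sum in (6). By (8), each of the at most $kd$ other paths contributes at most $\lambda$. Since $\theta k\le1$,
$$\Phi(\tilde{\mathbf z})-\Phi(t)\le\theta\beta m+\lambda d .$$
Combining the three bounds proves the lemma. □

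**Theorem 6.** *After every event, the algorithm stops within $2M$ moves.*

**Proof.** Suppose not. Let $T$ be the state $2M$ moves after the first event for which the claim fails. The stopping test failed in all of the states $T-M,\dots,T$. By (7), each of them has
$$\rho>\mu-3\delta\ge8J\delta .$$

For $\theta\in\{8\delta,16\delta,\dots,8J\delta\}$, let $t_\theta$ be the last state before $T$ with $\rho\le\theta$. It exists because $\rho(0)=0$. Call a move *$\theta$-high* if it starts from a state $t$ with $t_\theta<t<T$. Every such state has $\rho(t)>\theta$.

Let $m_\theta$ be the number of $\theta$-high moves, and let $E_\theta$ be the number of events between states $t_\theta$ and $T$. The only other possible step in this range is one move from $t_\theta$ itself. We claim that
$$m_\theta\ge M,\qquad E_\theta\le m_\theta/M .\tag{11}$$
The first inequality holds because $t_\theta<T-M$. For the second, each of these events leads to a state with $\rho>\theta$, which is therefore nonempty. So the event is followed by its own $M$ compulsory moves, all of them $\theta$-high.

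By (11) and the choice of $M$,
$$\beta+\Gamma E_\theta\le(\Gamma+1)m_\theta/M\le\beta\delta m_\theta .\tag{12}$$

*The lowest level.* Let $\theta=8\delta$. By Lemma 4, each $\theta$-high move gains at least $5\beta\delta$, and a move from $t_\theta$ gains at least $-\beta$. Each event lowers $\Phi$ by at most $\Gamma$. Using (12),
$$\Phi(T)-\Phi(t_\theta)\ge5\beta\delta m_\theta-\beta-\Gamma E_\theta\ge4\beta\delta m_\theta .$$
With (9), this gives
$$m_{8\delta}\le nkM .\tag{13}$$

*Raising the level.* Apply Lemma 5 from $t_\theta$ to $T$, and bound each gain below by Lemma 4. This gives
$$\beta\sum\big(\rho(t)-\theta-3\delta\big)\le\Gamma E_\theta ,$$
where the sum is over the starting states of all moves in the range. The term of a move from $t_\theta$ is at least $-1$. By (12), therefore,
$$\sum_{\theta\text{-high moves}}\big(\rho(t)-\theta\big)\le3\delta m_\theta+\frac{\beta+\Gamma E_\theta}{\beta}\le4\delta m_\theta .$$
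All terms on the left are positive. For $\theta<8J\delta$, every $(\theta+8\delta)$-high move is $\theta$-high and contributes more than $8\delta$. Hence
$$m_{\theta+8\delta}\le m_\theta/2 .\tag{14}$$

From (13) and (14), $m_{8J\delta}\le nkM/2^{J-1}\le M/2$. This contradicts (11). □

### 4.3 Implementation

A link may carry $nk$ paths, so it cannot report each price change to all of them. However, the price enters $r_j$ multiplied by the share $\sigma_{lj}$, and the shares of a link sum to less than one. It is enough to inform each path at a frequency proportional to its share.

Path $j$ stores a copy $\hat P_{lj}$ of the price of each link $l\in j$. It uses
$$\hat r_j=\frac{z_j}{x_s}+\mu-\sum_{l\in j}\sigma_{lj}\hat P_{lj}.$$
A heap holds the values $|\hat r_j|$. To *refresh* a copy is to set it to the current price and update the heap.

Let $I=\lceil\log_2(h\bar P/\delta)\rceil=O(\Lambda)$. For $0\le i<I$, link $l$ keeps a first-in first-out queue, stored as a doubly linked list, of the paths with $2^{-i-1}<\sigma_{lj}\le2^{-i}$. Paths with smaller shares are in no queue. A *sweep* of $l$ refreshes the head of each nonempty queue and sends it to the tail.

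Each step is followed by three operations.

1. Update the loads and prices of the affected links, and the estimates of the affected source. Remove deleted paths from all queues and from the heap.
2. Refresh all copies held by a moved or new path, and place that path at the tails of its proper queues.
3. At each link whose price changed by $\Delta P_l$, perform $\lceil2h|\Delta P_l|/\delta\rceil$ sweeps.

**Lemma 7.** *If (8) holds in a state and all its predecessors, then (7) holds in that state. A move causes at most $4h$ sweeps. An insertion or deletion causes at most $4hM$ sweeps.*

**Proof.** For (7), it suffices to show that $\sigma_{lj}|\hat P_{lj}-P_l|\le\delta/h$ for each $l\in j$. If $\sigma_{lj}\le2^{-I}$, this holds because both prices lie in $[0,\bar P]$.

Otherwise $j$ is in some queue $i$ of link $l$. It joined the tail at its last refresh. Fewer than $2^{i+1}$ paths were then ahead of it, since the shares sum to less than one. Each sweep removes one of them, and no path enters ahead of $j$. So there have been fewer than $2^{i+1}$ sweeps since the refresh. By operation 3, the price has changed by at most $2^{i+1}\delta/(2h)$ in that time. Multiplying by $\sigma_{lj}\le2^{-i}$ gives the claim.

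To count sweeps, note that a step changes all loads in the same direction. Mark with $+$ the one of its two states that has the higher loads. By (3), $|\Delta P_l|\le BP_l^+|\Delta u_l|$.

For a move on $j$ we have $|\Delta u_l|\le\beta\sigma^+_{lj}$. Hence $\sum_l|\Delta P_l|\le B\beta a_j^+\le3\delta/2$. At most $h$ links are affected, so there are at most $3h+h$ sweeps.

For the insertion or deletion of $s$, we have $\sum_l|\Delta P_l|\le B\sum_{j\in s}a_j^+\le3kB$. This gives at most $3kh/\beta+kh$ sweeps. That is at most $4hM$, because $M\ge k/\beta$. □

**Theorem 8.** *In the model of Section 2.1, after $O(\Lambda)$ initialization operations per link, the algorithm has the following properties for every network and every sequence of events.*

1) *After each event is processed, the rates and the prices (5) form an $\varepsilon$-equilibrium.*
2) *In every intermediate state, $y_l\le(1-\varepsilon/4)c_l$ for every link.*
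3) *Each event causes $O(k^2\Lambda^4/\varepsilon^3)$ rate changes and takes $O(k^2(k+h)\Lambda^6/\varepsilon^3)$ operations.*

**Proof.** Part 1 follows from Lemma 2 and Theorem 6, and part 2 from Lemma 3. By Theorem 6, an event changes at most $2M+k$ rates.

By Lemma 7, the event and its moves cause at most $12hM$ sweeps, each with at most $I$ refreshes. Operations 1 and 2 add $O(k+h)$ heap and queue updates per move, and $O(kh)$ for the event itself. Each refresh or update costs $O(\Lambda)$. The total is $O(M(k+h\Lambda)\Lambda)$, which gives part 3. □

Other changes reduce to events. A source with utility $a\ln x_s$, for a positive integer $a$, can be represented by $a$ unit sources. To change $c_l$, to change $w_l$ within $[0,W]$, or to remove a failed link, delete the $d$ sources with a path through $l$ and reinsert those that still have a path. This takes at most $2d$ events.

Since the coefficients $H_{lj}$ are arbitrary, the theorem also maintains E1–E3 for Fisher markets with equal budgets as buyers come and go. The case $h=1$ gives linear utilities, and $k=1$ gives Leontief utilities.

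## 5 Performance Limits

In this section, $\mathbf w=\mathbf 0$ and $H_{lj}\in\{0,1\}$.

### 5.1 Probing Traffic

Condition E3 lets a source spend a small part of its budget on expensive paths, and the barrier uses this allowance. Call an $\varepsilon$-equilibrium *probe-free* if $x_sq_j\le1+\varepsilon$ whenever $j\in s$ and $z_j>0$. An exact optimum is probe-free.

We use two published results, each valid for every $\gamma>0$.

- Under the Online Matrix–Vector (OMv) conjecture, the following cannot be done in total time $O(m^{3-\gamma})$: given a Boolean $m\times m$ matrix $A$, answer $m$ online queries for Boolean products $\mathbf u^TA\mathbf v$ [18].
- Under the Strong Exponential Time Hypothesis (SETH), one cannot decide in time $N^{2-\gamma}\mathrm{poly}(d)$ whether two families of $N$ subsets of $\{1,\dots,d\}$ contain disjoint sets, one from each family [19].

**Theorem 9.** *Fix $0<\varepsilon\le1/4$ and $\gamma>0$. Consider algorithms that maintain a probe-free $\varepsilon$-equilibrium for $k=2$, with initialization counted in their running time.*

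1) *Under the OMv conjecture, none has amortized update time $O(n^{1/2-\gamma})$, even for $h=2$.*
2) *Under SETH, none has amortized update time $n^{1-\gamma}\mathrm{poly}(h)$.*

**Proof.** Take $d$ links of unit capacity and a family $\mathcal S$ of nonempty sets of these links. For each $S\in\mathcal S$, insert a source with two paths. Its first path is a private link of capacity $2$, and its second path is $S$. Represent a query set $Q$ by placing one single-link source on each link of $Q$. Changing $Q$ takes at most $d$ events.

We claim that some second path has positive rate if and only if some $S\in\mathcal S$ is disjoint from $Q$.

By E2, each private link has a positive price. By E1, its source then has $x_s\ge2(1-\varepsilon)\ge3/2$. A single-link source has rate at most $1$, so by E2 every link of $Q$ has price at least $1$. A second path $j$ that meets $Q$ therefore has $x_sq_j\ge3/2>1+\varepsilon$, and carries nothing.

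Conversely, suppose that $S$ is disjoint from $Q$. By E2, some link of $S$ has a positive price, and by E1 it has a positive load. This load can come only from second paths. This proves the claim.

Each query can thus be answered from a count of the second paths in use, kept up to date from the reported changes.

For part 1, use one link for each row and each column of $A$, and one two-link set for each nonzero entry. Let $Q$ consist of the zero positions of $\mathbf u$ and $\mathbf v$. Then $n=m^2+2m$ suffices, and there are at most $3m^2$ events. The total time would be $O(m^{3-2\gamma})$, where we may assume $\gamma<1/2$.

For part 2, instances containing the empty set are trivial. Otherwise, take the first family as $\mathcal S$ and query each member of the second. Then $n=N+d$ and $h=d$ suffice, and there are at most $N(d+1)$ events. The total time would be $N^{2-\gamma}\mathrm{poly}(d)$, where we may assume $\gamma<1$. □

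Xu et al. kept all path rates positive so that a source would notice when a path became cheap. Theorems 8 and 9 show that, under these hypotheses, allowing such traffic makes the difference between polylogarithmic and polynomial dependence on $n$.

### 5.2 Following the Exact Optimum

**Theorem 10.** *For $k=h=2$, any algorithm that gives every source at least $3/4$ of its optimal rate after each event makes $\Omega(n)$ rate changes per event on some sequence, even in the amortized sense.*

**Proof.** Let links 1 and 2 have capacity $m=n-1$. Each of $m$ permanent sources has a private access link of capacity $1$. Its two paths consist of this access link together with link 1 or link 2. One further source uses only link 1 or only link 2. It alternates between them, at a cost of two events per switch.

In both configurations, the optimum gives rate $m$ to the extra source and rate $1$ to each permanent source. When the extra source uses link 1, the permanent sources send at most $m/4$ on link 1, and hence at least $m/2$ on link 2. When it uses link 2, they send at most $m/4$ on link 2. Each of their path rates lies in $[0,1]$, so at least $m/4$ rates change at every switch. □

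### 5.3 Dependence on the Number of Sources

The next argument adapts the harmonic lower bound for cup games [16].

**Theorem 11.** *Let $k=1$, $h=n\ge2$ and $N=\lfloor n/2\rfloor$. If a deterministic algorithm maintains an $\varepsilon$-equilibrium with at most $R$ rate changes per event, then*
$$R+1\ge\min\left\{\sqrt N,\ \frac{\ln N}{6\varepsilon}\right\}.$$

**Proof.** Assume $R+1\le\sqrt N$. Place one *resident* source on each of $N$ unit links. By E2, every link has a positive price from then on. By E1, every resident now has rate at least $1-\varepsilon$. Call a resident *untouched* as long as it keeps this rate.

Let $K=\lfloor N/(R+1)\rfloor$. For $t=K,K-1,\dots,1$, insert a source whose path $S_t$ consists of $(R+1)t$ links with untouched residents, choosing $S_t\subset S_{t+1}$ for $t<K$. This is possible because each event touches at most $R$ residents.

At the end, some link of $S_1$ still has an untouched resident. That link carries all $K$ new sources, so their total rate is at most $\varepsilon$. By E1, every resident therefore has rate at least $1-2\varepsilon\ge1/2$. By E3, every link price is at most $3$. Applying E2 to the new sources gives
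$$\varepsilon\ge\sum_{t=1}^K\frac1{3(R+1)t}\ge\frac{\ln(K+1)}{3(R+1)}\ge\frac{\ln N}{6(R+1)} .\qquad\square$$

## 6 Conclusion and Future Work

For logarithmic utilities, an approximate equilibrium of multipath utility maximization can be restored after every single arrival or departure without overloading any link. The time needed is polynomial in $k$, $h$ and $1/\varepsilon$, and polylogarithmic in the number of sources and the largest barrier weight. The logarithm barrier on path rates makes every near-equilibrium an exact optimum of a nearby problem, which yields the worst-case bound. The lower bounds show that the guarantee cannot be strengthened to closeness to the exact optimum or, conditionally, to the absence of probing traffic.

The results are theoretical. The constants are large, and we have not run simulations. Apart from the heap, the algorithm exchanges information only between a source and the links on its paths. We do not know whether the same worst-case bound is possible without the heap, or with concurrent moves and delayed messages. It also remains to close the gap between the $\Omega(\log n)$ and $O(\log^4n)$ bounds on the number of rate changes.
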